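\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{E_{\mathbb{Q}}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bc}{\mathbf{c}}
\title{Finite-dimensional filters for a hidden semi-Markov regime, with application to financial optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
A semi-Markov regime becomes Markov once its age is recorded. When only the drift of a stock switches, however, neither the regime nor its age can be read from prices. We determine when the filter and the optimal portfolio can still be generated by a finite-dimensional stochastic differential equation with locally Lipschitz, possibly time-dependent, coefficients and output. Consider first any c\`adl\`ag signal with $M$ values, observed in independent Brownian noise. We prove that a filter of dimension $d$ forces the joint law of the past and the future to have linear rank at most $M^d$, and that this bound is sharp. For an irreducible semi-Markov regime with distinct drifts and no minimum holding time, we deduce that the filter is finite-dimensional if and only if every survival function is an exponential polynomial up to the horizon. The same criterion holds for the optimal portfolio under power utility or quadratic loss. We also measure the cost of its failure. With two regimes whose holding times are gamma or Weibull, the smaller shape not being an integer, a logarithmic investor who must summarize the past at a given date in $B$ bits has minimal loss $\exp(-\Theta(B^{1/3}))$.
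\end{abstract}

\section{Introduction}
A semi-Markov modulated market is one whose coefficients depend on a finite-state regime with general holding times. Such a market is tractable because the regime and its age together form a Markov process. Ghosh and Goswami \cite{GG} used this fact to price options. Deshpande \cite{De} used it to prove a sufficient stochastic maximum principle, and applied the principle to risk-sensitive portfolio optimization and to quadratic loss minimization. Dong, Song and Tang \cite{DST} recently obtained a necessary principle. In these works the regime is observed, so a general holding time costs one extra state variable. If the regime acts only on the drift, it has to be estimated from prices. This article asks how many state variables a general holding time costs in that case.

For a hidden Markov chain finitely many suffice. The filter is due to Wonham \cite{Wo}, and Sass and Haussmann \cite{SH} combined it with the martingale method of Lakner \cite{La} to find optimal portfolios. For estimation of hidden semi-Markov chains in discrete time see Elliott \cite{El}. The general existence problem for finite-dimensional filters goes back to Brockett and Clark \cite{BC}. It is delicate because a filter can move on a curved manifold of low dimension although the linear equation behind it is infinite-dimensional, as for the Kalman filter and the filters of Bene\v{s} \cite{Be}. Nonexistence has been proved for particular diffusions by Lie algebraic methods \cite{HMS,CM} and by Malliavin calculus \cite{OP}. To our knowledge no necessary and sufficient condition is available for a semi-Markov signal in Brownian noise.

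We prove three results. Throughout, finite-dimensional systems have locally Lipschitz coefficients and output, which may depend on time.

The first result (Theorem \ref{lin}) concerns an arbitrary c\`adl\`ag signal with $M$ values, independent of the noise. No Markov property, stationarity or mixing is assumed. If the filter has dimension $d$, then the past predicts the future through a linear space of dimension at most $M^d$. In particular a stationary finite-valued signal has a finite-dimensional filter on the half-line exactly when it has a linear one with constant coefficients.

The second result (Theorem \ref{sm}) treats an irreducible semi-Markov regime, started at age zero, with distinct drifts and no minimum holding time. The holding times need not have densities. The filter is finite-dimensional if and only if all the survival functions are exponential polynomials up to the horizon. The same is true of the optimal portfolio for a class of smooth strictly concave criteria. For generic drifts we find the least dimension of the filter. Thus lognormal laws, non-exponential Weibull laws and gamma laws of non-integer shape admit no finite-dimensional solution on any horizon.

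The third result (Theorems \ref{mem} and \ref{cube}) allows arbitrary measurable ways of storing the past. A logarithmic investor keeps only $B$ bits of the price history at a given date. Her least loss decays exponentially in $B$ if and only if the linear space above is finite-dimensional. For two regimes with gamma or Weibull holding times, the smaller shape not being an integer, the loss is $\exp(-\Theta(B^{1/3}))$.

Several ideas come from earlier work. Linear rank was used to describe stochastic processes by Heller \cite{He}, and was tied to matrix-exponential laws by Asmussen and Bladt \cite{AB}. The distinction between linear and nonlinear rank is that of realization theory \cite{Fl}. The closest relative of Theorem \ref{lin} known to us is the theorem of Sontag \cite{So} that a finitely realizable discrete-time polynomial response, of bounded degree in each input, has a state-affine realization. Exponential polynomials play a similar part in interest rate models \cite{BS}. The use of Malliavin derivatives to bound the dimension of a filter from below follows \cite{OP}.

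Section 2 fixes the notation and Section 3 states the control problem. Section 4 proves the linearization theorem, and Section 5 connects it with the holding times. Section 6 treats finite memory. The last section returns to the two portfolio criteria of \cite{De}.

\section{Mathematical Preliminaries}
The following conventions are used throughout.\\
$T$: a finite horizon.\\
$c,C$: positive constants that may change from line to line.\\
$[X,X']$: the commutator $XX'-X'X$ of two matrices.\\
$\|\cdot\|_{TV}$: the total variation norm.\\
$\mathrm{KL}(\cdot|\cdot)$: relative entropy.

An \emph{exponential polynomial} is a real solution of a nontrivial homogeneous linear differential equation with constant coefficients. Its \emph{degree} is the least order of such an equation. One of degree $n$ can be written as $\alpha e^{yS}\be$ with a real $n\times n$ matrix $S$, a row $\alpha$ and a column $\be$. By minimality the rows $\alpha e^{yS}$ span $\R^n$ as $y$ runs over any interval, and so do the columns $e^{yS}\be$. A law on $(0,\infty)$ is \emph{matrix-exponential} if its survival function is an exponential polynomial.

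A \emph{signal} is a c\`adl\`ag process $h$ with values in a set of $M$ real numbers. It is observed through
\begin{equation}
dZ(t)=h(t)\,dt+dW(t),\qquad Z(0)=0,
\end{equation}
where $W$ is a Brownian motion independent of $h$. Let $(\F_t)$ be the augmented filtration of $Z$. We write $\sP$ for the law of the signal, and $\sE$ for integration over the signal with the path of $Z$ held fixed. Put
\[
L_{s,t}=\exp\Big(\int_s^t h\,dZ-\frac12\int_s^t h^2\,dr\Big),\qquad L_t=L_{0,t},\qquad \Lambda_t=\sE L_t .
\]
The stochastic integral here is a finite sum, so it is defined for every continuous path. Under the measure $\Q$ on $\F_T$ given by $d\mathbb P=\Lambda_T\,d\Q$, the process $Z$ is a Brownian motion. For a bounded functional $G$ of the signal, Bayes' formula reads
\[
\pi_t(G):=E[G\,|\,\F_t]=\sE[L_tG]/\Lambda_t .
\]
The \emph{filter} is $\hat h(t)=\pi_t(h(t))$, and $d\Lambda_t=\Lambda_t\hat h(t)\,dZ(t)$. Since $\hat h$ is bounded,
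\begin{equation}\label{mom}
\EQ[(\Lambda_T/\Lambda_t)^q\,|\,\F_t]\le C_q\qquad\text{for every }q\in\R .
\end{equation}

Fix $t\in(0,T)$. A \emph{past functional} is a bounded measurable function of $(h(s))_{0\le s<t}$. A \emph{future functional} is one of $(h(s))_{t\le s<T}$. Define
\[
\mathcal V_t=\big\{\sE[G\,|\,h(s),\,s<t]:\ G\text{ a future functional}\big\},\qquad R(t)=\dim\mathcal V_t,
\]
where functions that agree $\sP$-a.s.\ are identified. Thus $R(t)$ is the rank of the bilinear form $\sE[gG]$ between past and future functionals. Next put
\begin{equation}
K_tG(s)=\pi_t(Gh(s))-\pi_t(G)\,\pi_t(h(s)),\qquad 0\le s<t .
\end{equation}
Let $\delta(t)$ be the supremum of those $k\ge0$ for which there are future functionals $G_1,\dots,G_k$ such that $K_tG_1,\dots,K_tG_k$ are linearly independent in $L^2(0,t)$ with positive probability. Replacing $G$ by its conditional expectation given the past does not change $K_tG$, and $K_t1=0$. Hence
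\begin{equation}\label{triv}
\delta(t)\le R(t)-1 .
\end{equation}

For $\varphi\in L^2(t,T)$ let
\[
G_\varphi=\exp\int_t^T\varphi h\,ds,\qquad
\mathcal E_\varphi=\exp\Big(\int_t^T\varphi\,dZ-\frac12\int_t^T\varphi^2ds\Big).
\]
For each signal path we have $\EQ[\mathcal E_\varphi L_{t,T}\,|\,\F_t]=G_\varphi$.

\begin{remark}\label{mc}
In the definition of $\delta(t)$ it is enough to use the $G_\varphi$ with $\varphi$ in a countable dense set. Indeed, fix the observed path. The functionals $G$ for which $K_tG$ lies in the closed span of these $K_tG_\varphi$ form a vector space that is closed under bounded pointwise limits. This space contains the multiplicative family of all $G_\varphi$. By the monotone class theorem it contains every future functional.
\end{remark}

Let $D$ be the Malliavin derivative with respect to $Z$ under $\Q$. For each signal path $D_sL_t=h(s)L_t$ when $s<t$, with moments bounded uniformly in the path. It follows that
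\begin{equation}\label{DK}
D_s\Lambda_t=\sE[L_th(s)],\qquad D_s\pi_t(G)=K_tG(s)\qquad(s<t).
\end{equation}
Besides the chain rule and the Clark--Ocone formula we use three standard facts.

\smallskip\noindent
{\bf (M1)} If two variables in $\mathbb D^{1,2}$ agree on an event, their derivatives agree a.s.\ on that event \cite[Proposition 1.3.16]{Nu}.

\smallskip\noindent
{\bf (M2)} Let $\xi$ solve a stochastic differential equation with deterministic initial value. Suppose that the coefficients are Borel, bounded, and Lipschitz in the state uniformly in time. Then $\xi(r)\in\mathbb D^{1,2}$, and $D_s\xi(r)$ solves for $r\ge s$ a homogeneous linear equation whose bounded adapted coefficients do not depend on $s$ \cite[Theorem 2.2.1]{Nu}. Consequently $D_s\xi(T)=J\,D_s\xi(t)$ for a.e.\ $s<t$, with a random matrix $J$ that does not depend on $s$.

\smallskip\noindent
{\bf (M3)} Let $\Psi_1,\dots,\Psi_k\in\mathbb D^{1,2}$. On the event that their derivatives are linearly independent, the law of $(\Psi_1,\dots,\Psi_k)$ is absolutely continuous \cite{BH}.

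\section{The control problem}
The market has a bond with constant rate $r_0$ and a stock with constant volatility $\sigma>0$ and drift $r_0+\sigma h(t)$. The signal is thus the market price of risk, and observing the stock is the same as observing $Z$. Discounted wealth obeys
\begin{equation}
dX(t)=u(t)\,dZ(t),\qquad X(0)=x_0,
\end{equation}
where $u/\sigma$ is the discounted amount held in the stock. The investor maximizes $E\,U(X(T))$. A control is admissible if it is $(\F_t)$-progressive, $\EQ\int_0^Tu^2dt<\infty$, and $X(T)$ lies in the domain of $U$.

\smallskip\noindent
{\bf Assumption (A1)} \emph{The function $U$ is $C^3$ on an open interval, $U''<0$, and $U'$ takes every positive value. Its inverse marginal $I=(U')^{-1}$ satisfies $|I(y)|+|I'(y)|+|I''(y)|\le C(y^C+y^{-C})$ for $y>0$. There is $y_0>0$ with $\EQ I(y_0/\Lambda_T)=x_0$.}

\smallskip
Put $\Xi(\lambda)=I(y_0/\lambda)$, so that $\Xi'>0$. As in \cite{La}, the unique optimal control $\hat u$ is given by the martingale representation
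\begin{equation}\label{opt}
\hat X(T)=\Xi(\Lambda_T)=x_0+\int_0^T\hat u\,dZ .
\end{equation}
Indeed, concavity gives $U(X(T))\le U(\hat X(T))+y_0\Lambda_T^{-1}(X(T)-\hat X(T))$, with strict inequality where the two wealths differ. The last term has mean zero.

Formula (\ref{opt}) involves the whole price history. Our problem is to decide when that history can be replaced by finitely many state variables.

\begin{definition}\label{fd}
A scalar or vector process $v$ has \emph{dimension at most $d$} on $[0,T]$ if
\begin{equation}\label{sys}
v(t)=\psi(t,\xi(t))\ \text{ for a.e. }(t,\omega),\qquad d\xi=b_0(t,\xi)\,dt+b_1(t,\xi)\,dZ .
\end{equation}
Here $\xi(0)$ is deterministic and $\xi$ stays in an open set $O\subset\R^d$. The functions $b_0,b_1,\psi$ are Borel. On each compact subset of $O$ they are bounded and Lipschitz in the state, uniformly in $t\in[0,T]$. We call $v$ \emph{finite-dimensional} if this holds for some $d$.
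\end{definition}

The wealth may be one of the coordinates of $\xi$, so feedback rules are included.

\section{Linearization of finite-dimensional filters}
In this section $h$ is an arbitrary signal with $M$ values.

\begin{theorem}\label{lin}
For every $t\in(0,T)$,
\begin{equation}\label{main}
\delta(t)+1\le R(t)\le M^{\delta(t)} .
\end{equation}
If $\hat h$ has dimension at most $d$ on $[0,T]$, then $\delta(t)\le d$, and hence $R(t)\le M^d$. If {\rm(A1)} holds and $\hat u$ has dimension at most $d$, then $R(t)\le M^{d+1}$.
\end{theorem}

We first relate $\delta(t)$ to the dimension of a system.

\begin{lemma}\label{mal}
{\rm(i)} If $\hat h$ has dimension at most $d$, then $\delta(t)\le d$.

{\rm(ii)} Let $(v_0,v_1)$ have dimension at most $d$. Suppose that $\int_0^Tv_0\,ds+\int_0^Tv_1\,dZ$ is a $C^1$ function of $\Lambda_T$ with nowhere vanishing derivative. Then $\delta(t)\le d+1$.
\end{lemma}

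\begin{proof}
Exhaust $O$ by increasing open sets $O_j$ with compact closure in $O$. Multiply $b_0,b_1,\psi$ by a smooth compactly supported function equal to one on $\overline{O_j}$, and call the resulting solution $\xi^j$. On the event that $\xi$ stays in $O_j$ up to time $t$, let $\mathcal S\subset L^2(0,t)$ be the span of the derivatives of the coordinates of $\xi^j(t)$. By (M1) this does not depend on $j$. So $\mathcal S$ is an $\F_t$-measurable subspace of dimension at most $d$.

(i) Append to $\xi^j$ a coordinate that starts from zero and has differential $1_{\{r>t\}}(\psi\,dZ-\frac12\psi^2dr)$. It vanishes at time $t$. At time $T$ it equals $\log\Lambda_T-\log\Lambda_t$, provided that $\xi$ stays in $O_j$ up to time $T$. These events increase to an event of probability one. By (M1) and (M2), the restriction of $D(\log\Lambda_T-\log\Lambda_t)$ to $(0,t)$ lies in $\mathcal S$. In view of (\ref{DK}), this says that
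\[
s\mapsto\sE\big[L_T\big(h(s)-\pi_t(h(s))\big)\big]
\]
lies in $\mathcal S$ a.s. Multiply by $\mathcal E_\varphi$ and take $\EQ[\,\cdot\,|\F_t]$. The result stays in $\mathcal S$, because the projection onto $\mathcal S$ is $\F_t$-measurable. It equals $\Lambda_tK_tG_\varphi$. Remark \ref{mc} gives $\delta(t)\le d$.

(ii) Append instead the coordinate $\int_0^rv_0\,ds+\int_0^rv_1\,dZ$, and enlarge $\mathcal S$ by its derivative at $r=t$. The same argument shows that $s\mapsto D_s\Lambda_T=\sE[L_Th(s)]$, restricted to $(0,t)$, lies in the enlarged space. After multiplying by $\mathcal E_\varphi$ and conditioning, so does $s\mapsto\pi_t(G_\varphi h(s))$. Using this also for $\varphi=0$, we find that $K_tG_\varphi$ lies in that space.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lin}]
By (\ref{triv}), (\ref{opt}) and Lemma \ref{mal}, only the upper bound in (\ref{main}) remains. The idea is that $\delta(t)$ impulses in the observation locally reproduce the effect of every perturbation, while each impulse can only reweight $M$ events.

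Let $d=\delta(t)<\infty$, and let $g=(g_1,\dots,g_k)$ have linearly independent entries in $\mathcal V_t$. We show that $k\le M^d$.

\emph{Step 1: passage to impulses.} For almost every observed path $z$ we have $0<\Lambda_t(z)<\infty$, and the functions $K_tg_l$ span a space of dimension at most $d$. By the Cameron--Martin theorem we can fix a path $z$ such that this holds at $z+\int_0^\cdot\varphi$ for all $\varphi$ in a countable dense subset of $L^2(0,t)$ containing zero. Let $\mu$ be the measure $\pi_t$ at $z$. It is equivalent to $\sP$. For a bounded functional $\zeta$ put
\[
\mu_\zeta=e^\zeta\mu/\mu(e^\zeta).
\]
At the shifted path, $\pi_t$ equals $\mu_\zeta$ with $\zeta=\int_0^t\varphi h\,ds$. The functions $K_tg_l$ are right-continuous. So for these $\zeta$ and any finitely many $s_j\in[0,t)$,
\begin{equation}\label{rk}
\operatorname{rank}\big[\operatorname{Cov}_{\mu_\zeta}(g_l,h(s_j))\big]_{l,j}\le d .
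\end{equation}
Let $\mathcal Z$ be the linear span of the variables $h(s)$, $0\le s<t$. By right-continuity, each element of $\mathcal Z$ is a bounded pointwise limit of integrals $\int_0^t\varphi h\,ds$ of the above kind. Hence (\ref{rk}) holds for every $\zeta\in\mathcal Z$.

\emph{Step 2: a slice of maximal rank.} Define $P:\mathcal Z\to\R^k$ by $P(\zeta)=\mu_\zeta(g)$. This map is real analytic on each finite-dimensional subspace. Its derivative in the direction $h(s)$ is $\operatorname{Cov}_{\mu_\zeta}(g,h(s))$. So the largest rank $d'$ of its differential is at most $d$. Choose a point $\zeta_0$ at which this rank is attained, and directions $h(s_1),\dots,h(s_{d'})$ that attain it. Let $\mathcal Z_0$ be their span.

The values of $h(s_1),\dots,h(s_{d'})$ divide the signal paths into at most $M^{d'}$ events $B$. Let $\mathcal W\subset\R^k$ be the span of the vectors $\mu_{\zeta_0}(g1_B)$. Every element of $\mathcal Z_0$ is constant on each $B$. Therefore
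\[
P(\zeta_0+\mathcal Z_0)\subset\mathcal W,\qquad\dim\mathcal W\le M^{d'} .
\]

\emph{Step 3: continuation.} Let $\mathcal Z_1\subset\mathcal Z$ be a finite-dimensional subspace containing $\zeta_0$ and $\mathcal Z_0$. Near $\zeta_0$, the restriction of $P$ to $\mathcal Z_1$ has constant rank $d'$. By the constant rank theorem it maps a neighbourhood of $\zeta_0$ into a manifold of dimension $d'$. The restriction of $P$ to $\zeta_0+\mathcal Z_0$ is a local diffeomorphism into this manifold. Hence $P$ maps some neighbourhood of $\zeta_0$ in $\mathcal Z_1$ into $P(\zeta_0+\mathcal Z_0)\subset\mathcal W$. By analyticity $P(\mathcal Z_1)\subset\mathcal W$. Since $\mathcal Z_1$ was arbitrary, $P(\mathcal Z)\subset\mathcal W$.

Finally let $v\in\R^k$ be orthogonal to $\mathcal W$. Then $\mu(e^\zeta\,v\cdot g)=0$ for all $\zeta\in\mathcal Z$. These exponentials form a multiplicative family that generates the past. So $v\cdot g=0$ a.s., and $v=0$. Thus $k=\dim\mathcal W\le M^d$.
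\end{proof}

\begin{remark}
The bound is attained for all $M$ and $d\ge1$. Let $T=2d$. Let $h$ take independent uniformly distributed values on the $d$ unit intervals of $[0,d)$, and repeat these values on $[d,2d)$. Then $R(d)=M^d$. For each of the $d$ values, integrate $dZ$ over the times so far at which that value was in force. At each time the filter is a smooth function of these $d$ integrals, so it has dimension at most $d$.
\end{remark}

For stationary signals the necessary condition is also sufficient.

\begin{corollary}
For a stationary signal on $[0,\infty)$ the following are equivalent.

{\rm(a)} There is $d$ such that $\hat h$ has dimension at most $d$ on every $[0,T]$.

{\rm(b)} The ranks $R(t)$ are bounded in $t$ and $T$.

{\rm(c)} There are constant matrices $A,H$, a row $\rho(0)$ and a column $\be$ with
\begin{equation}\label{zak}
d\rho=\rho A\,dt+\rho H\,dZ,\qquad\Lambda_t=\rho(t)\be,\qquad\hat h(t)=\frac{\rho(t)H\be}{\rho(t)\be} .
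\end{equation}
Under {\rm(a)} the matrices can be taken of size at most $M^d$.
\end{corollary}

\begin{proof}
Theorem \ref{lin} shows that (a) implies (b), and (c) plainly implies (a). Assume (b). Let $\mathbb V_t$ be the space of signed measures $\sE[g;\,h(t+\cdot)\in\cdot\,]$, where $g$ is a past functional at time $t$. By stationarity these spaces increase with $t$. Their union $\mathbb V$ has dimension $\sup_{t,T}R(t)$ and contains $\sP$.

Time shifts act on $\mathbb V$. They form a semigroup that is continuous at zero, because the paths are right-continuous. In row coordinates the semigroup is therefore $e^{sA}$. Stationarity gives $h(t)=h(t-)$ a.s.\ for each $t>0$, so multiplication by the initial value of the path also preserves $\mathbb V$. Let $H$ be its matrix. Let $\rho(0)$ represent $\sP$, and let $\be$ represent total mass. Then $e^{sA}\be=\be$, and for $s_1<\dots<s_k$,
\[
\sE[h(s_1)\cdots h(s_k)]=\rho(0)e^{s_1A}He^{(s_2-s_1)A}H\cdots e^{(s_k-s_{k-1})A}H\be .
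\]
The two sides are the kernels of $\Lambda_t$ and of $\rho(t)\be$ in their expansions in iterated It\^o integrals. Hence $\Lambda_t=\rho(t)\be$. Comparing differentials gives the formula for $\hat h$.
\end{proof}

\section{Connection to the holding time distributions}
From now on $\theta$ denotes a semi-Markov process on $\{1,\dots,M\}$, $M\ge2$. It stays in regime $i$ for a time with distribution $F_i$ on $(0,\infty)$, and then moves independently to $j$ with probability $p_{ij}$. We write $\bar F_i=1-F_i$, and $Y(t)$ for the age of the current regime.

\smallskip\noindent
{\bf Assumption (A2)} \emph{The matrix $[p_{ij}]$ is irreducible with zero diagonal. The process starts at age zero, with any initial law $(p_i^0)$. The signal is $h(t)=h_{\theta(t)}$, where $h_1,\dots,h_M$ are distinct.}

\begin{theorem}\label{sm}
Assume {\rm(A1)}, {\rm(A2)}, and $F_i(y)>0$ for all $i$ and all $y>0$. Fix $t\in(0,T)$. The following are equivalent.

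{\rm(a)} The filter $\hat h$ is finite-dimensional on $[0,T]$.

{\rm(b)} The optimal control $\hat u$ is finite-dimensional on $[0,T]$.

{\rm(c)} $R(t)<\infty$.

{\rm(d)} Each $\bar F_i$ agrees on $[0,T)$ with an exponential polynomial.

\noindent In that case let $n$ be the sum of the degrees of these exponential polynomials. Then $\hat h$ has dimension at most $n-1$ and $\hat u$ has dimension at most $n$. Suppose moreover that the differences $h_i-h_j$, over the ordered pairs with $p_{ij}>0$, are all distinct, as they are when $M=2$. Then $R(t)=n$, $\delta(t)=n-1$, and the least dimension of $\hat h$ is exactly $n-1$.
\end{theorem}

The necessity of (d) rests on the next lemma. Let $\nu_i(B)$ be the expected number of entries into regime $i$ at times in $B$.

\begin{lemma}\label{lc}
Assume {\rm(A2)} and $R(t)<\infty$. Suppose that $\nu_i$ charges every open subinterval of $(t_0,t)$, where $0\le t_0<t$. Then $\bar F_i$ is an exponential polynomial on $[0,T-t_0)$.
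\end{lemma}

\begin{proof}
For $0\le r<T-t$ let $G^r$ be the indicator that $\theta=i$ throughout $[t,t+r]$. It is a future functional because the $h_j$ are distinct. On the event $\{\theta(t-)=i,\ Y(t-)=y\}$, its conditional expectation given the past is $\bar F_i(y+r)/\bar F_i(y-)$. For $0<y<t$, the law of $Y(t-)$ on $\{\theta(t-)=i\}$ is $\bar F_i(y-)\,\nu_i(t-dy)$.

So any $R(t)+1$ of the functions $y\mapsto\bar F_i(y+r)$ satisfy a nontrivial linear relation almost everywhere for this law. The relation holds trivially where $\bar F_i(y-)=0$. It therefore holds on a dense subset of $\mathcal I=(0,t-t_0)$, and by right-continuity on all of $\mathcal I$. These functions thus span a finite-dimensional space of distributions on $\mathcal I$.

That space is closed. Hence for $0<r<T-t$ it contains all distributional derivatives of $\bar F_i(\cdot+r)$. They are linearly dependent, so $\bar F_i$ is an exponential polynomial on $\mathcal I+r$. These intervals overlap and cover $(0,T-t_0)$. Analyticity and right-continuity finish the proof.
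\end{proof}

\begin{proof}[Proof of Theorem \ref{sm}]
\emph{Step 1: necessity.} By Theorem \ref{lin}, each of (a) and (b) implies (c). The entries into regime $i$ form a delayed renewal process. By irreducibility and the assumption on the $F_j$, zero lies in the support of the delay, and the support of the cycle length contains arbitrarily small positive numbers. So $\nu_i$ has support $[0,\infty)$. Lemma \ref{lc} with $t_0=0$ shows that (c) implies (d).

\emph{Step 2: the filter.} Assume (d). Write $\bar F_i(y)=\alpha_ie^{yS_i}\be_i$ on $[0,T)$, with $S_i$ of minimal size $n_i$, and put $\bc_i=-S_i\be_i$. The density of $F_i$ on $(0,T)$ is $\alpha_ie^{yS_i}\bc_i$. Define block matrices of size $n=\sum n_i$ by
\[
A=\operatorname{diag}(S_i)+\sum_{i\ne j}A_{ij},\qquad H=\operatorname{diag}(h_i\,\mathrm{Id}_{n_i}),
\]
where $A_{ij}$ has the block $p_{ij}\bc_i\alpha_j$ in position $(i,j)$ and zeros elsewhere. Let $\be$ have blocks $\be_i$, and let $\rho(0)$ have blocks $p_i^0\alpha_i$. Since $\alpha_j\be_j=1$, we have $A\be=0$.

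Let $\Phi_{s,r}$ solve $d\Phi=\Phi A\,dr+\Phi H\,dZ$ with $\Phi_{s,s}=\mathrm{Id}$, and put $\rho(s)=\rho(0)\Phi_{0,s}$. Without the $A_{ij}$ the solution would be block diagonal, with blocks
\[
e^{(r-s)S_i}\exp\big(h_i(Z(r)-Z(s))-\tfrac12h_i^2(r-s)\big).
\]
Expand $\Phi$ about this solution by iterated variation of constants. The series converges for each path. In $\rho^i(s)e^{rS_i}\be_i$, the term with $k$ off-diagonal factors is the integral of $L_s$ against the joint density of $k$ switches before $s$, followed by survival in regime $i$ until $s+r$. Summing over $k$ gives
\begin{equation}\label{res}
\rho^i(s)e^{rS_i}\be_i=\sE\big[L_s;\ \theta=i\text{ on }[s,s+r]\big]\qquad(r\ge0,\ s+r<T).
\end{equation}
With $r=0$ we obtain (\ref{zak}). The normalized state $\bar\rho=\rho/\Lambda$ lies in the hyperplane $\bar\rho\,\be=1$ and solves
\begin{equation}\label{norm}
d\bar\rho=\bar\rho A\,ds+(\bar\rho H-\hat h\bar\rho)(dZ-\hat h\,ds),\qquad\hat h=\bar\rho H\be .
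\end{equation}
So $\hat h$ has dimension at most $n-1$.

Given $\theta(t)=i$ and $Y(t)=y$, the law of the future depends linearly on the function $\bar F_i(y+\cdot)/\bar F_i(y)$ on $[0,T-t)$. These functions lie in a space of dimension $n_i$. Hence $R(t)\le n$.

\emph{Step 3: the control.} We have $D_s\Lambda_T=\rho(s)H\Phi_{s,T}\be$. The Clark--Ocone formula gives $\hat u(s)=\psi(s,\Lambda_s,\bar\rho(s))$, where
\begin{equation}\label{co}
\psi(s,\lambda,x)=\EQ\big[\Xi'(\lambda x\Phi_{s,T}\be)\,\lambda xH\Phi_{s,T}\be\big].
\end{equation}
For a general row $x$ the number $x\Phi_{s,T}\be$ need not be positive, so $\psi$ has to be extended. Choose $q>0$ with $|\Xi'(\lambda)|+|\Xi''(\lambda)|\le C(\lambda^q+\lambda^{-q})$. With the constant of (\ref{mom}), let
\[
\mathcal C_s=\big\{x:\ \EQ\big[\big((x\Phi_{s,T}\be)^+\big)^{-2q}\big]\le C_{-2q}\big\}.
\]
This set is convex and contains $\bar\rho(s)$ a.s. In particular it meets a ball that does not depend on $s$. By Fatou's lemma its graph in $(s,x)$ is closed. The nearest-point projection onto $\mathcal C_s$ is therefore Borel in $(s,x)$, locally bounded, and $1$-Lipschitz in $x$.

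Differentiate (\ref{co}) along segments in $(0,\infty)\times\mathcal C_s$. The Cauchy--Schwarz inequality and the moment bounds for $\Phi$ show that $\psi$ is bounded and Lipschitz there, uniformly in $s$, as long as $\lambda$, $1/\lambda$ and $x$ stay bounded. Composing $\psi$ with the projection gives an output as in Definition \ref{fd}. So $\hat u$ has dimension at most $n$.

\emph{Step 4: minimality.} Suppose that the differences are distinct. Put $\tilde A=A-\frac12H^2$. For a matrix $X$ let $N^X(s)=\rho(s)X\Phi_{0,s}^{-1}$. In Stratonovich form,
\[
dN^X=N^{[\tilde A,X]}\,ds+N^{[H,X]}\circ dZ .
\]
Choose partitions of $[0,t]$ along which the sums for the covariation of $N^X$ with $Z$, and the trapezoidal sums for $\int N^X\circ dZ$, converge uniformly a.s. By linearity one null set serves for all $X$. Fix a path outside it.

Let $v$ be a column with $\rho(s)H\Phi_{s,t}v=0$ for all $s\le t$. We claim that $v=0$. Consider
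\[
\mathcal N=\{X:\ N^X(s)\Phi_{0,t}v=0\text{ for all }s\le t\},
\]
which contains $H$. If $X\in\mathcal N$, the covariation sums show that $[H,X]\in\mathcal N$. The trapezoidal sums then show that $[\tilde A,X]\in\mathcal N$. So $\mathcal N$ is stable under brackets with the Lie algebra generated by $H$ and $\tilde A$.

Now $[H,A_{ij}]=(h_i-h_j)A_{ij}$, and these eigenvalues are distinct and nonzero. The Lie algebra therefore contains each $A_{ij}$, and also the block diagonal part $\tilde A_0$ of $\tilde A$. It follows that $\mathcal N$ contains $A_{ij}$, and then $e^{r\tilde A_0}A_{ij}e^{-r\tilde A_0}$ for every real $r$. Evaluating at $s=t$ gives
\[
\big(\rho^i(t)e^{rS_i}\bc_i\big)\big(\alpha_je^{-rS_j}v^j\big)=0\qquad\text{for all $r$, whenever }p_{ij}>0 .
\]
Since $\nu_i$ has full support, $\sP(\theta(t)=i)>0$. Also $\bar F_i$ is strictly decreasing on $[0,T)$, being analytic, monotone and nonconstant. By (\ref{res}) the first factor is not identically zero. Both factors are analytic, so the second vanishes identically, and $v^j=0$ by minimality. Every $j$ has a predecessor, which proves the claim.

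By (\ref{res}) and minimality, each linear function $\bar\rho(t)w$ equals $\pi_t(G)$ for some future functional $G$. Its derivative is
\[
D_s(\bar\rho(t)w)=\Lambda_t^{-1}\rho(s)H\Phi_{s,t}\big(w-(\bar\rho(t)w)\be\big).
\]
By the claim this vanishes only when $w$ is a multiple of $\be$. Hence $\delta(t)\ge n-1$. Theorem \ref{lin} and Step 2 give the remaining assertions.
\end{proof}

Minimum holding times can be allowed when all horizons are considered.

\begin{corollary}
Assume {\rm(A2)}, and that each $F_i$ has a density. The filter is finite-dimensional on every finite horizon if and only if every $F_i$ is matrix-exponential. The same holds for the optimal control, if {\rm(A1)} holds on every horizon.
\end{corollary}

\begin{proof}
Steps 2 and 3 above did not use short holding times, so they give sufficiency. For necessity, note that the cycle length has a density. By the Steinhaus theorem, the support of the sum of two cycle lengths contains an interval. Thus the support of $\nu_i$ contains a half-line $[t_0,\infty)$. Apply Theorem \ref{lin} and Lemma \ref{lc} with $t=t_0+1$, and let $T\to\infty$.
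\end{proof}

\begin{remark}
Neither condition on the drifts can simply be dropped. Let three regimes be visited cyclically, starting from the first, with $h_1=h_2\ne h_3$. Let $F_1=F_2$ be gamma of shape $\frac12$, and let $F_3$ be exponential. The signal is then a two-state Markov chain, although (d) fails.

Equal differences can lower the dimension, as the following example in the spirit of \cite{Be,BC} shows. Let $A^0$ be the generator on $\{0,\dots,M-1\}$ that moves from $k$ up at rate $M-1-k$ and down at rate $k$. Let $H=\operatorname{diag}(k)$. Let $w>0$ be the right Perron eigenvector of $A^0+\frac12H^2$, with eigenvalue $\lambda$. Take the chain with generator $\operatorname{diag}(w)^{-1}(A^0+\frac12H^2-\lambda)\operatorname{diag}(w)$ and initial law proportional to $\binom{M-1}{k}w_k$. Substitution in (\ref{zak}) shows that its conditional law is proportional to $\binom{M-1}{k}w_k\xi^k$, where $d\xi=(1-\xi^2)dt+\xi\circ dZ$ and $\xi(0)=1$. This filter has dimension one.
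\end{remark}

\begin{remark}
Price jumps of finite activity, as in \cite{De}, do not remove the obstruction. Suppose that one also observes a marked point process which, given $\theta$, is Poisson with total rate $\lambda_{\theta(s)}$ and independent of $W$. Suppose that the conditional probabilities of the regimes are the output of a state that obeys (\ref{sys}) between observed jumps. Under the assumptions of Theorem \ref{sm}, condition (d) must then hold.

Indeed, the event of no jumps has positive conditional probability given $Z$. On it the conditional law $\pi'_s$ has weight $L_s\exp(-\int_0^s\lambda_\theta\,dr)$, and
\[
\log\sE\big[L_Te^{-\int_0^T\lambda_\theta ds}\big]=\int_0^T\pi_s'(h(s))\,dZ-\int_0^T\big(\tfrac12\pi_s'(h(s))^2+\pi_s'(\lambda_{\theta(s)})\big)ds .
\]
So Lemma \ref{mal}(ii) and (\ref{main}) apply to the signal law proportional to $e^{-\int_0^T\lambda_\theta ds}\sP$. This density is the product of a past and a future functional, both bounded away from zero. It therefore leaves $R(t)$ unchanged, and (c) holds.
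\end{remark}

\section{The cost of a finite memory}
Consider a logarithmic investor who uses $u=\varpi X$. Her expected growth over $[t,T]$ is $E\int_t^T(\varpi\hat h-\frac12\varpi^2)ds$, which is largest for $\varpi=\hat h$.

Fix $t\in(0,T)$. Suppose that all she retains of the history up to time $t$ is an $\F_t$-measurable label $\ell\in\{1,\dots,N\}$, that is, $\log_2N$ bits. After time $t$, the proportion $\varpi$ may be any nonanticipative function of $\ell$ and of the increments $\tilde Z=(Z(s)-Z(t))_{s\ge t}$. Her least loss is
\begin{equation}
\varepsilon_N=\inf_{\ell,\varpi}\ \frac12E\int_t^T(\hat h-\varpi)^2ds .
\end{equation}
No regularity is required of the label or of the strategy.

\begin{theorem}\label{mem}
Let $h$ be any signal. For each integer $k$ with $1\le k\le\delta(t)$ there is $c>0$ such that $\varepsilon_N\ge cN^{-2/k}$ for all $N$. If $2\le R(t)<\infty$, then $\varepsilon_N\le CN^{-2/(R(t)-1)}$. If $R(t)=1$, then $\varepsilon_N=0$. Consequently $\varepsilon_N=O(N^{-\kappa})$ for some $\kappa>0$ if and only if $R(t)<\infty$.
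\end{theorem}

\begin{proof}
Truncating $\varpi$ does not increase the loss, so assume $|\varpi|\le\max|h|$. Let $\Pi$ be the conditional law of $\tilde Z$ given $\F_t$. Let $\Pi_l$ be the law obtained from Wiener measure by Girsanov's theorem, with drift the strategy used when $\ell=l$. Then
\begin{equation}\label{kl}
\mathrm{KL}(\Pi|\Pi_\ell)=\frac12E\Big[\int_t^T(\hat h-\varpi)^2ds\,\Big|\,\F_t\Big].
\end{equation}

For a law $\mu$ of the future signal, the corresponding law of $\tilde Z$ has density $\Lambda^\mu=\int L_{t,T}\,d\mu$. It is generated by a bounded drift, namely the filter started from $\mu$. For two such laws, the relative entropy is at most
\[
\EQ\frac{(\Lambda^\mu-\Lambda^{\mu'})^2}{\Lambda^{\mu'}}\le\|\Lambda^\mu-\Lambda^{\mu'}\|_4^2\,\|1/\Lambda^{\mu'}\|_2\le C\|\mu-\mu'\|_{TV}^2,
\]
by the inequalities of Minkowski and Jensen. Suppose that the conditional laws of the future signal given $\F_t$ can be divided into $N$ cells of diameter at most $\epsilon$ in total variation. Record the cell, and run the filter from one of its members. By (\ref{kl}) this gives
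\begin{equation}\label{cov}
\varepsilon_N\le C\epsilon^2 .
\end{equation}
If $R(t)<\infty$, these laws form a bounded subset of an affine space of dimension $R(t)-1$. The upper bounds follow.

Now let $k\le\delta(t)$. By Remark \ref{mc}, (\ref{DK}) and (M3), there are $\varphi_1,\dots,\varphi_k$ such that the law of
\[
\Psi=(\pi_t(G_{\varphi_j}))_{j\le k}=(\Pi(\mathcal E_{\varphi_j}))_{j\le k}
\]
dominates a nonzero measure with bounded density. Any $N$ balls of radius $cN^{-1/k}$ carry at most half of that measure. So the mean square distance from $\Psi$ to any set of $N$ points is at least $cN^{-2/k}$. On the other hand, the drifts are bounded, and the Cauchy--Schwarz inequality gives
\[
|\Pi(\mathcal E_\varphi)-\Pi_\ell(\mathcal E_\varphi)|^2\le2(\Pi+\Pi_\ell)(\mathcal E_\varphi^2)\int\big(\sqrt{d\Pi}-\sqrt{d\Pi_\ell}\big)^2\le C\,\mathrm{KL}(\Pi|\Pi_\ell).
\]
This proves the lower bound. If $R(t)=\infty$, then $\delta(t)=\infty$ by Theorem \ref{lin}, so the lower bound holds for every $k$.
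\end{proof}

Under the last assertion of Theorem \ref{sm} the two bounds match, and $\varepsilon_N$ has exact order $N^{-2/(n-1)}$. The next theorem covers two common families of infinite rank.

\begin{theorem}\label{cube}
Assume {\rm(A2)}, and that each $F_i$ is a gamma or Weibull law. Suppose that the smallest shape parameter $a$ is not an integer. Suppose also that it is attained only at regimes of largest or smallest drift, which is automatic when $M=2$. Then for all large $N$,
\[
\exp\big(-C(\log N)^{1/3}\big)\le\varepsilon_N\le\exp\big(-c(\log N)^{1/3}\big).
\]
\end{theorem}

On a short window around $t$, the prediction of the future is close to a Gaussian process. We first estimate the small ball probabilities of that process. Let $\|\cdot\|_*$ be the norm of $L^2(0,1)$ modulo constants. A cubed logarithm of the kind below occurs for related processes in \cite{AGKLS}, and the geometric nodes in the proof are those of Newman \cite{Ne}.

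\begin{lemma}\label{ball}
Let $a>0$ not be an integer, and let $w_0>0$. Let $\beta$ be a standard Brownian bridge, let $w\ge w_0$ be integrable on $(0,1)$, and put
\[
\Gamma(v)=\int_0^1(x+v)^aw(x)\beta(x)\,dx .
\]
There is $c>0$, depending only on $a$ and $w_0$, such that for all $g\in L^2(0,1)$ and $0<\epsilon\le c$,
\[
\mathbb P(\|\Gamma-g\|_*\le\epsilon)\le\exp\big(-c\log^3(1/\epsilon)\big).
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the operator $\beta\mapsto\Gamma$ on the Cameron--Martin space $H_0^1(0,1)$, and let $s_k$ be its $k$th singular value. We show that
\begin{equation}\label{sv}
s_k\ge e^{-C\sqrt k} .
\end{equation}
Put $x_j=\frac12e^{-j/\sqrt k}$ for $1\le j\le k$. The inverse of the positive definite Cauchy matrix $[(x_i+x_j)^{-1}]$ has trace
\[
\sum_i2x_i\prod_{j\ne i}\Big(\frac{x_i+x_j}{x_i-x_j}\Big)^2\le k\prod_{l\ge1}\coth^4\frac{l}{2\sqrt k}\le e^{C\sqrt k},
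\]
since $\log\coth$ is decreasing and integrable on $(0,\infty)$. So the least eigenvalue of the Cauchy matrix is at least $e^{-C\sqrt k}$.

Fix an integer $q>a+1$. The matrix $[(x_i+x_j)^{a-q+1}]$ is positive semidefinite, because a negative power is the Laplace transform of a positive measure. Its diagonal entries are at least one. By the Schur product theorem, the least eigenvalue of $[(x_i+x_j)^{a-q}]$ is also at least $e^{-C\sqrt k}$.

Let $\chi_j$ be a smooth probability density supported within distance $\Delta=e^{-C'\sqrt k}$ of $x_j$, obtained by rescaling a fixed bump. Put $\phi_j=\chi_j/\int w\chi_j$. The function $\chi_i^{(q)}$ has mean zero, and integration by parts gives
\[
\langle\chi_i^{(q)},\mathcal K\phi_j\rangle=(-1)^qa(a-1)\cdots(a-q+1)\Big((x_i+x_j)^{a-q}+O\big(\Delta e^{(q-a+1)\sqrt k}\big)\Big).
\]
The constant in front is nonzero. For large $C'$, this $k\times k$ matrix has least singular value at least $e^{-C\sqrt k}$. The norms $\|\phi_j\|_{H^1_0}$ and $\|\chi_i^{(q)}\|_2$ are at most $C\Delta^{-q-1}$. This proves (\ref{sv}).

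The first $k$ principal coordinates of $\Gamma$ are independent Gaussian variables with standard deviations at least $s_k$. The probability in question is therefore at most $(\epsilon/s_k)^k$. Take $k=\lfloor c\log^2(1/\epsilon)\rfloor$, with $c$ so small that $s_k\ge\sqrt\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
Let $f_i$ be the density of $F_i$, and put $a'=\min(a,1)$. Each $f_i$ is positive on $(0,\infty)$ and holomorphic in the right half-plane. On bounded parts of the half-plane it satisfies $|f_i(z)|\le C|z|^{a'-1}$. For some $0<\eta\le\min(a,\frac12)$,
\begin{equation}\label{asy}
F_i(y)=\kappa_iy^a+O(y^{a+\eta})\qquad(y\downarrow0),
\end{equation}
where $\kappa_i>0$ if regime $i$ has shape $a$, and $\kappa_i=0$ otherwise.

\emph{Step 1: the upper bound.} The conditional law of the future signal is determined by the numbers $\pi_t(\theta(t)=i)$ and by the densities of the residual holding time,
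\[
g_i(z)=\pi_t\big(1_{\{\theta(t)=i\}}f_i(Y(t)+z)/\bar F_i(Y(t))\big).
\]
In total variation it is a Lipschitz function of these numbers and of the $g_i\in L^1(0,T)$. Each $g_i$ is holomorphic in the right half-plane, with the nonrandom bound $C|z|^{a'-1}$ on bounded parts.

The interval $(0,\epsilon^{1/a'})$ contributes $O(\epsilon)$ to the norm of $g_i$. Cover the rest of $(0,T)$ by $O(\log(1/\epsilon))$ intervals $[r,2r]$. On each of them expand $g_i$ in powers of $(z-\frac32r)/r$. The coefficients are at most $Cr^{a'-1}$, and the variable is at most $\frac12$ in modulus. So $O(\log(1/\epsilon))$ coefficients, each given to $O(\log(1/\epsilon))$ bits, determine $g_i$ there within $\epsilon$. This yields $\exp(C\log^3(1/\epsilon))$ cells of diameter $O(\epsilon)$. Now apply (\ref{cov}).

\emph{Step 2: a small loss gives a small list of predictions.} Let $\varrho\le t/4$ be small, and suppose that some $\ell,\varpi$ have loss at most $\varrho^{2a+5}$. Put $q_l(s)=\Pi_l(\varpi(s))$. For $s>t$ we have $\pi_t(h(s))=E[\hat h(s)|\F_t]$, so
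\[
|\pi_t(h(s))-q_\ell(s)|\le E\big[|\hat h(s)-\varpi(s)|\,\big|\,\F_t\big]+C\|\Pi-\Pi_\ell\|_{TV}.
\]
By (\ref{kl}) and Pinsker's inequality, $E\int_t^T|\pi_t(h(s))-q_\ell(s)|^2ds\le C\varrho^{2a+5}$. Define
\[
V(v)=\sE\big[L_t\big(h(t+\varrho v)-h(t)\big)\big],\qquad0\le v\le1 .
\]
Modulo constants this is $\Lambda_t\pi_t(h(t+\varrho v))$. Therefore
\[
\EQ\|V-\Lambda_tq_\ell(t+\varrho\,\cdot)\|_*\le C\varrho^{a+2}.
\]
We have $\Q(\Lambda_t\le10)\ge0.9$. Round $\Lambda_t$ to a multiple of $\varrho^{a+2}$. We obtain a nonrandom list $\mathcal L$ of at most $CN\varrho^{-a-2}$ functions such that
\begin{equation}\label{list}
\Q\Big(\min_{g\in\mathcal L}\|V-g\|_*\le C\varrho^{a+2}\Big)\ge0.8 .
\end{equation}

\emph{Step 3: switches in the window.} Put $t_0=t-\varrho$, and let $\tau<\tau'<\tau''$ be the first three switches after $t_0$. Then
\begin{equation}\label{sw}
\begin{gathered}
\sP(\tau\le t)\le C\varrho,\qquad\sP(\tau\le t,\ \tau'\le t+\varrho)\le C\varrho^{1+a},\\
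\sP(\tau\le t,\ \tau''\le t+\varrho)\le C\varrho^{1+2a}.
\end{gathered}
\end{equation}
To prove the first bound, condition on the sequence of regimes. If the $k$th switch falls in $(t_0,t]$, then one of the first $k$ holding times lies in $[t/(2k),t]$, where its density is at most $Ck$. The other $k-1$ holding times have sum at most $t$. This has probability at most $e^t\vartheta^{k-1}$, where $\vartheta=\max_i\int e^{-y}F_i(dy)<1$. Hence $\sP(\tau\le t)\le C\varrho\sum_kk^2\vartheta^{k-1}$. The other two bounds follow from $F_i(2\varrho)\le C\varrho^a$.

\emph{Step 4: the Gaussian approximation.} Work under $\Q$, and let $\mathcal G=\F_{t_0}\vee\sigma(Z(t))$. On $[t_0,t]$ write $Z$ as its linear interpolant plus a bridge $B$. Thus $B(t-\varrho x)=\sqrt\varrho\,\beta(x)$, where $\beta$ is a standard bridge independent of $\mathcal G$. For each signal path,
\[
L_t=\tilde Le^{\chi},\qquad\chi=\int_{t_0}^th\,dB .
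\]
Here $\tilde L$ is $\mathcal G$-measurable with $\EQ\tilde L\le1$. The variable $\chi$ is centred Gaussian with variance at most $C\varrho$, and it vanishes if $\tau>t$. Define the $\mathcal G$-measurable function $\tilde V$ like $V$, with $\tilde L$ in place of $L_t$. Then
\[
V(v)-\tilde V(v)=\sE\big[\tilde L(e^\chi-1)\big(h(t+\varrho v)-h(t)\big);\ \tau\le t\big].
\]

We make three replacements, measuring each error by the mean of its supremum over $v$. First replace $e^\chi-1$ by $\chi$. The integrand vanishes unless $\tau'\le t+\varrho$, so by (\ref{sw}) the error is $O(\varrho^{2+a})$. Next replace $h(t+\varrho v)-h(t)$ by $(h(\tau')-h(\tau))1_{\{t<\tau'\le t+\varrho v\}}$. The two agree unless $\tau''\le t+\varrho$, so the error is $O(\varrho^{3/2+2a})$.

On $\{\tau\le t<\tau'\}$ we have $\chi=(h(\tau-)-h(\tau))B(\tau)$. Write $\tau=t-\varrho x$, and let $k,i,j$ be the successive regimes. The expression has now become
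\[
\varrho^{3/2}\sum_{k,i,j}p_{ki}p_{ij}(h_k-h_i)(h_j-h_i)\int_0^1w_{ki}(x)\beta(x)\big[F_i(\varrho x+\varrho v)-F_i(\varrho x)\big]dx,
\]
with the $\mathcal G$-measurable weights
\begin{align*}
w_{ki}(x)={}&\sE\Big[L_{t_0}1_{\{\theta(t_0)=k\}}\frac{f_k(Y(t_0)+\varrho(1-x))}{\bar F_k(Y(t_0))}\Big]\\
&\times\exp\Big(\big((1-x)h_k+xh_i\big)\big(Z(t)-Z(t_0)\big)-\frac\varrho2\big((1-x)h_k^2+xh_i^2\big)\Big).
\end{align*}
They satisfy $\EQ\int_0^1w_{ki}\,dx\le C\varrho^{-1}\sP(\tau\le t)\le C$. Finally replace $F_i$ by its leading term in (\ref{asy}), with error $O(\varrho^{3/2+a+\eta})$. Altogether,
\begin{equation}\label{gauss}
\EQ\big\|\varrho^{-a-3/2}(V-\tilde V)-\Gamma\big\|_*\le C\varrho^\eta,
\end{equation}
where $\Gamma$ is the process of Lemma \ref{ball} with
\[
w=\sum_{k,i,j}\kappa_ip_{ki}p_{ij}(h_k-h_i)(h_j-h_i)\,w_{ki}.
\]

\emph{Step 5: the lower bound.} If $\kappa_i>0$, then $h_i$ is an extreme drift. So all coefficients in this sum are nonnegative, and at least one is positive.

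Let $B_k$ be the event that $\theta=k$ throughout $[t/2,t_0]$. Its probability is bounded below uniformly in $\varrho$. On it $Y(t_0)\in[t/4,t]$, so the ratio $f_k/\bar F_k$ in $w_{ki}$ is bounded below. Jensen's inequality gives
\[
\sE[L_{t_0};B_k]\ge\sP(B_k)\exp\sE[\log L_{t_0}\,|\,B_k].
\]
The exponent is Gaussian under $\Q$, with bounded mean and variance. Hence there is $w_0>0$, independent of $\varrho$, with $\Q(\inf w\ge w_0)\ge0.9$.

Combine this with (\ref{list}) and (\ref{gauss}). With $\Q$-probability at least $\frac12$, we have $\inf w\ge w_0$ and $\Gamma$ lies within $C\varrho^\eta$ of one of the $\mathcal G$-measurable functions $\varrho^{-a-3/2}(g-\tilde V)$, $g\in\mathcal L$. Lemma \ref{ball}, applied conditionally on $\mathcal G$, yields
\[
\tfrac12\le CN\varrho^{-a-2}\exp\big(-c\log^3(1/\varrho)\big).
\]
So for small $\varrho$, the inequality $\varepsilon_N<\varrho^{2a+5}$ forces $\log N\ge c\log^3(1/\varrho)$. This is the lower bound.
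\end{proof}

\section{Applications}
We return to the two criteria of \cite{De}, in the market of Section 3. Assume (A2), and that $F_i(y)>0$ for all $i$ and $y>0$.

\smallskip\noindent
{\bf Risk-sensitive portfolio optimization}~~Let $x_0>0$ and $U(x)=x^\gamma/\gamma$. We take the risk-averse range $\gamma<1$, with $U=\log$ for $\gamma=0$. Then (A1) holds. With $b=1/(1-\gamma)$, the optimal terminal wealth is $x_0\Lambda_T^b/\EQ\Lambda_T^b$. Under condition (d), formula (\ref{co}) becomes
\[
\hat u(t)=b\,\hat X(t)\,\frac{\EQ\big[(x\Phi_{t,T}\be)^{b-1}\,xH\Phi_{t,T}\be\big]}{\EQ\big[(x\Phi_{t,T}\be)^{b}\big]}\bigg|_{x=\bar\rho(t)},
\]
with $\bar\rho$ given by (\ref{norm}). If (d) fails, no system of the form (\ref{sys}) produces the optimal portfolio, for any value of $\gamma<1$.

The condition is easy to check, because an exponential polynomial is an entire function of exponential type. Gamma and Weibull survival functions of non-integer shape are not smooth at zero. A Weibull survival function of integer shape at least two is not of exponential type. The lognormal distribution function is flat at zero, and $(1+y)^{-\kappa}$ with $\kappa>0$ is singular at $-1$. A single regime with any of these laws rules out a finite-dimensional optimal portfolio, however short the horizon.

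\smallskip\noindent
{\bf Quadratic loss minimization}~~Let $U(x)=-(x-x^*)^2$, with a discounted target $x^*>x_0$. Again (A1) holds, and
\[
\hat X(T)=x^*-(x^*-x_0)\,\Lambda_T^{-1}/\EQ\Lambda_T^{-1}.
\]
By Theorem \ref{sm} the optimal control is finite-dimensional exactly under (d). In that case
\[
\hat u(t)=\big(x^*-\hat X(t)\big)\,\frac{\EQ\big[(x\Phi_{t,T}\be)^{-2}\,xH\Phi_{t,T}\be\big]}{\EQ\big[(x\Phi_{t,T}\be)^{-1}\big]}\bigg|_{x=\bar\rho(t)} .
\]

The solvable class is strictly larger than that of finite hidden Markov chains. Take two regimes, each with holding time density $2e^{-y}(1-\cos y)$. This density vanishes at $2\pi$, so it is not of phase type \cite{OC}. The signal on $[0,\infty)$ is therefore not a function of a finite homogeneous Markov chain. Its survival functions have degree three. On every horizon the least dimension of the filter is five, and both optimal portfolios are functions of time, wealth and these five variables.

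\begin{thebibliography}{99}
\bibitem{AB} Asmussen, S., and Bladt, M. 1999. Point processes with finite-dimensional conditional probabilities. \textit{Stochastic Process. Appl.} 82: 127--142.
\bibitem{AGKLS} Aurzada, F., Gao, F., K\"uhn, T., Li, W.V., and Shao, Q.-M. 2013. Small deviations for a family of smooth Gaussian processes. \textit{J. Theoret. Probab.} 26: 153--168.
\bibitem{Be} Bene\v{s}, V.E. 1981. Exact finite-dimensional filters for certain diffusions with nonlinear drift. \textit{Stochastics} 5: 65--92.
\bibitem{BS} Bj\"ork, T., and Svensson, L. 2001. On the existence of finite-dimensional realizations for nonlinear forward rate models. \textit{Math. Finance} 11: 205--243.
\bibitem{BH} Bouleau, N., and Hirsch, F. 1991. \textit{Dirichlet Forms and Analysis on Wiener Space}, de Gruyter, Berlin.
\bibitem{BC} Brockett, R.W., and Clark, J.M.C. 1980. The geometry of the conditional density equation. In \textit{Analysis and Optimisation of Stochastic Systems}, Academic Press, London, 299--309.
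\bibitem{CM} Chaleyat-Maurel, M., and Michel, D. 1984. Des r\'esultats de non existence de filtre de dimension finie. \textit{Stochastics} 13: 83--102.
\bibitem{De} Deshpande, A. 2014. Sufficient stochastic maximum principle for the optimal control of semi-Markov modulated jump-diffusion with application to financial optimization. \textit{Stochastic Anal. Appl.} 32: 911--933.
\bibitem{DST} Dong, H., Song, Y., and Tang, C. 2026. A necessary stochastic maximum principle for coupled forward-backward stochastic differential equations with semi-Markovian switching. arXiv:2612.23616.
\bibitem{El} Elliott, R.J. 2019. Semimartingale dynamics and estimation for a semi-Markov chain. arXiv:1905.00108.
\bibitem{Fl} Fliess, M. 1983. R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives. \textit{Invent. Math.} 71: 521--537.
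\bibitem{GG} Ghosh, M.K., and Goswami, A. 2009. Risk minimizing option pricing in a semi-Markov modulated market. \textit{SIAM J. Control Optim.} 48: 1519--1541.
\bibitem{HMS} Hazewinkel, M., Marcus, S.I., and Sussmann, H.J. 1983. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. \textit{Systems Control Lett.} 3: 331--340.
\bibitem{He} Heller, A. 1965. On stochastic processes derived from Markov chains. \textit{Ann. Math. Statist.} 36: 1286--1291.
\bibitem{La} Lakner, P. 1998. Optimal trading strategy for an investor: the case of partial information. \textit{Stochastic Process. Appl.} 76: 77--97.
\bibitem{Ne} Newman, D.J. 1964. Rational approximation to $|x|$. \textit{Michigan Math. J.} 11: 11--14.
\bibitem{Nu} Nualart, D. 2006. \textit{The Malliavin Calculus and Related Topics}, Second Edition, Springer, Berlin.
\bibitem{OC} O'Cinneide, C.A. 1990. Characterization of phase-type distributions. \textit{Stochastic Models} 6: 1--57.
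\bibitem{OP} Ocone, D., and Pardoux, E. 1989. A Lie algebraic criterion for non-existence of finite dimensionally computable filters. In \textit{Stochastic Partial Differential Equations and Applications II}, Lecture Notes in Math. 1390, Springer, Berlin, 197--204.
\bibitem{SH} Sass, J., and Haussmann, U.G. 2004. Optimizing the terminal wealth under partial information: the drift process as a continuous time Markov chain. \textit{Finance Stoch.} 8: 553--577.
\bibitem{So} Sontag, E.D. 1979. Realization theory of discrete-time nonlinear systems: Part I, the bounded case. \textit{IEEE Trans. Circuits Syst.} 26: 342--356.
\bibitem{Wo} Wonham, W.M. 1965. Some applications of stochastic differential equations to optimal nonlinear filtering. \textit{J. SIAM Control Ser. A} 2: 347--369.
\end{thebibliography}
\end{document}
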